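# Which Treatment Rules Leave the Usual Interval Valid? Sharp Trade-offs between Coverage and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment recommendation is commonly reported with an interval for its expected loss that ignores how the treatment was chosen. For two normal estimates of equal precision, this interval is known to have exact coverage. We ask how good a treatment decision can be in other cases if the interval is to keep its coverage. For two treatments with unequal variances, no such rule is more reliable than a coin toss. For $K$ independent estimates, no such rule can guarantee to find the best treatment with probability above $2/K$, however large its lead. Under equal variances, comparing two treatments drawn at random attains this bound. We then allow coverage to fall short by $\varepsilon$ and determine the minimax regret. For two treatments with unequal variances we obtain it up to a bounded term. For $K\ge3$ independent estimates of equal variance it has order $\varepsilon^{-1/2}\log K$, and we find the sharp constant as $K\to\infty$. The constant is attained by exponential weights whose inverse temperature is drawn from a uniform distribution. For small $\varepsilon$, a fixed temperature is worse by a factor $\sqrt3$.

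## 1 Introduction

In personalised medicine, one data set often serves both to choose a treatment and to say what a patient can expect from it. The treatment with the smallest estimated loss tends to have an optimistic estimate, so its interval may cover too rarely. Klausch et al. (2018, Theorems 2 and 3) studied this problem for Bayesian optimal treatment regimes with two treatments. They showed that, for bivariate normal estimates with equal variances, the interval of the selected treatment has exactly its nominal coverage, whatever the true losses and the correlation. With unequal variances, coverage is too low when the worse treatment has the less precise estimate.

Most work on inference after selection takes the decision rule as given and adjusts the interval (Fuentes et al., 2018; Benjamini et al., 2019; Andrews et al., 2024; Zrnic & Fithian, 2024; Shi & Barber, 2026). The result of Klausch et al. suggests the opposite question. If the usual interval is going to be reported, which decision rules keep it valid, and how good can their decisions be?

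Randomisation is known to help. Russo and Zou (2020) reduce selection bias with exponential weights, known in differential privacy as the exponential mechanism (McSherry & Talwar, 2007). Bakshi et al. (2026) calibrate these weights by regret and adjust the interval by conditioning. Goldberg et al. (2026) weigh regret against the smoothness of the selection probabilities. Closest to our question, Zrnic and Jordan (2023, Claim 1) select after adding Laplace noise and bound the coverage that the usual interval loses. With $K$ unit-variance estimates and a permitted loss of coverage $\varepsilon$, their bound requires a noise scale of order at least $\varepsilon^{-1}\sqrt{\log K}$. The maximum regret then has order at least $\varepsilon^{-1}(\log K)^{3/2}$. We know of no earlier lower bound for this problem that applies to all rules.

We add to this literature in two ways. First, we prove a converse to the result of Klausch et al. Among all problems with independent normal estimates, that of two equally precise estimates is the only one in which nominal coverage is compatible with bounded regret. A related distinction between two and three populations is known for minimax estimation after selecting the largest observation (Sackrowitz & Samuel-Cahn, 1986). Here the distinction holds over all decision rules, randomised or not.

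Second, we determine the price of approximate validity. For $K\ge3$ the optimal order of regret is $\varepsilon^{-1/2}\log K$. We give explicit rules that attain the optimal constant for two treatments as $\varepsilon\to0$, and for many treatments as $K\to\infty$.

Section 2 sets out the decision problem and Section 3 states the results. Section 4 gives numerical values, and Section 5 discusses limitations. All theorems are proved in Appendix A.

## 2 Theoretical framework

### 2.1 Estimates and decision rules

Fix a patient profile and let $\mu=(\mu_1,\dots,\mu_K)\in\mathbb R^K$ be the expected losses under $K\ge2$ treatments. We use the model in Appendix A of Klausch et al. (2018), extended to $K$ treatments. The estimates are

$$X\sim N(\mu,\Sigma),$$

where $\Sigma$ is known and positive definite, with variances $\sigma_j^2$ and correlations $\rho_{jk}$. Write $Z_j=(X_j-\mu_j)/\sigma_j$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\alpha\in(0,1)$ put

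$$\xi=\Phi^{-1}(1-\alpha/2),\qquad \omega=\xi\varphi(\xi).$$

The usual interval for $\mu_j$ is $I(j)=[X_j-\xi\sigma_j,\,X_j+\xi\sigma_j]$.

A *rule* is a measurable map $\delta$ from $\mathbb R^K$ to the probability vectors on $\{1,\dots,K\}$. The decision $a$ is drawn with $P(a=j\mid X)=\delta_j(X)$, and $I(a)$ is reported. A rule may depend on $\Sigma$ and $\alpha$, and no symmetry or smoothness is assumed.

### 2.2 Coverage, regret and reliability

We call a rule *$\varepsilon$-valid* if

$$P_\mu\{\mu_a\in I(a)\}\ge1-\alpha-\varepsilon\quad\text{for all }\mu\in\mathbb R^K,$$

and *valid* if this holds with $\varepsilon=0$. The requirement concerns one level $\alpha$ only.

The *regret* of a rule is $\mathbb E_\mu\mu_a-\min_j\mu_j$. Our main object is the minimax regret

$$R(\varepsilon)=\inf_{\delta\ \varepsilon\text{-valid}}\ \sup_\mu\ \Big(\mathbb E_\mu\mu_a-\min_j\mu_j\Big).$$

We also consider whether a rule finds a treatment that is clearly best. Let $\operatorname{gap}(\mu)$ be the difference between the two smallest losses. The *reliability* of a rule is

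$$\operatorname{rel}(\delta)=\lim_{t\to\infty}\ \inf_{\operatorname{gap}(\mu)\ge t}P_\mu\Big(\mu_a=\min_j\mu_j\Big).$$

Every rule with bounded regret has reliability one. This includes the rule that selects the smallest estimate.

## 3 Optimal decisions under a coverage constraint

### 3.1 Two treatments

If $K=2$ and $\sigma_1=\sigma_2$, selecting the smaller estimate is valid. Suppose now that $\sigma_1>\sigma_2$, and put

$$s^2=\operatorname{Var}(X_2-X_1),\qquad \gamma=\omega(1-\rho_{12}^2)(\sigma_1^2-\sigma_2^2).$$

We also need the constants

$$v=\sqrt{2\sqrt3-3}\approx0.681,\qquad c_*=\frac{4v^3}{27}\approx0.0468.$$

**Theorem 1.** *Let $K=2$ and $\sigma_1>\sigma_2$.*

*(i) Every valid rule has reliability at most $1/2$.*

*(ii) For $\varepsilon>0$ and $\ell=\sqrt{2\gamma/\varepsilon}$,*

$$c_*\ell-s\max(1,\xi)\ \le\ R(\varepsilon)\ \le\ c_*\ell+s.$$

*The upper bound is met by the $\varepsilon$-valid rule*

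$$\delta_1(X)=\min\Big\{1,\ \Big(v+\frac{X_2-X_1}{\ell}\Big)_+^2\Big\}.\tag{1}$$

Thus the best reliability of a valid rule drops from one to one half as soon as the variances differ.

### 3.2 Nominal coverage with more than two treatments

Suppose the estimates are independent. The *random pair rule* draws two distinct treatments uniformly at random and selects the one with the smaller $X_j/\sigma_j$. It is valid, by the equal-variance result applied to the standardised estimates. Although it ignores $K-2$ estimates, it turns out to be extremal.

Call a treatment *effective* if its loss is below a benchmark, which we place at zero. If treatments are effective independently with probability $u$, a random pair contains an effective one with probability $1-(1-u)^2$.

**Theorem 2.** *Let the estimates be independent, with arbitrary variances.*

*(i) For every $u\in(0,1)$ there are a density $q$, depending only on $u$ and satisfying $\int_{-\infty}^0q=u$, and a constant $B=B(u,\alpha)$ with the following property. Let $\mu_j=T\sigma_j\theta_j$, where $T>0$ and the $\theta_j$ are independent with density $q$. Then every $\varepsilon$-valid rule satisfies*

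$$P(\mu_a<0)\le\{1-(1-u)^2\}\Big(1+\frac{T^2\varepsilon}{\omega}+\frac{BK}{T}\Big).\tag{2}$$

*For the random pair rule, the left side tends to $1-(1-u)^2$ as $T\to\infty$.*

*(ii) Every valid rule has reliability at most $2/K$. If the variances are equal, the random pair rule attains this value.*

As $T\to\infty$, the data reveal which treatments are effective. For large $K$ there is almost certainly at least one. A valid rule nevertheless succeeds, in the limit, no more often than if only two treatments had been available.

Since bounded regret implies reliability one, Theorems 1(i) and 2(ii) give the converse announced in Section 1.

**Corollary 1.** *For independent estimates, $R(0)<\infty$ if and only if $K=2$ and $\sigma_1=\sigma_2$.*

### 3.3 The minimax rule for many treatments

Let $Z$ be standard normal. A bias of $\eta\ge0$ standard errors lowers coverage by

$$D(\eta)=1-\alpha-P(|Z+\eta|\le\xi).$$

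We write $\bar D(b)=b^{-1}\int_0^bD(\eta)\,d\eta$ for the average of $D$ over $[0,b]$. Since $D'(\eta)=\varphi(\xi-\eta)-\varphi(\xi+\eta)$, both functions increase strictly from $0$ to $1-\alpha$. Near zero,

$$D(\eta)\sim\omega\eta^2,\qquad \bar D(b)\sim\omega b^2/3.\tag{3}$$

Let $\sigma=\max_j\sigma_j$ if all correlations are nonnegative, and $\sigma=2\max_j\sigma_j$ otherwise. For $b>0$, the *random temperature rule* draws $\eta$ uniformly from $[0,b]$, independently of $X$. It then selects treatment $j$ with probability

$$p_j(\eta,X)=\frac{\exp(-\eta X_j/\sigma)}{\sum_k\exp(-\eta X_k/\sigma)}.\tag{4}$$

**Theorem 3.** *For every $K$, $\Sigma$ and $\alpha$, the random temperature rule is $\bar D(b)$-valid. Its regret is at most $\sigma(b^{-1}\log K+b/2)$ at every $\mu$.*

The next theorem shows that no rule improves the leading term.

**Theorem 4.** *Let $\Sigma=\sigma^2I$. For every $b_0>0$ there is a constant $A=A(\alpha,b_0)$ such that, for all $K\ge2$ and $0<b\le b_0$,*

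$$\frac{\log K-A\sqrt{\log K}}{b}\ \le\ \frac{R\{\bar D(b)\}}{\sigma}\ \le\ \frac{\log K}{b}+\frac b2.$$

The rule does not involve $\alpha$, so one rule is asymptotically minimax at all confidence levels. Theorem 4 is uniform in $b$. Together with Theorem 2, it determines the order of the regret for every $K\ge3$.

**Corollary 2.** *Let $\Sigma=\sigma^2I$ and $0<\varepsilon_0<1-\alpha$. There are positive constants $c_1,c_2$, depending only on $\alpha$ and $\varepsilon_0$, such that*

$$c_1\frac{\sigma\log K}{\sqrt\varepsilon}\le R(\varepsilon)\le c_2\frac{\sigma\log K}{\sqrt\varepsilon}\qquad(K\ge3,\ 0<\varepsilon\le\varepsilon_0).$$

*If $K\to\infty$ and $\varepsilon\to0$, at any relative rate, then*

$$R(\varepsilon)\sim\sigma\sqrt{\frac{\omega}{3\varepsilon}}\,\log K.$$

A fixed temperature does not attain the constant. To see this, take $\Sigma=I$, hold $\eta$ in (4) fixed, and let $K\to\infty$. At $\mu=0$, the law of large numbers shows that coverage tends to $1-\alpha-D(\eta)$. Next let one treatment lead all the others by $t\eta^{-1}\log K$, with $0<t<1$. Its selection probability tends to zero, so the maximum regret is at least $\{1-o(1)\}\eta^{-1}\log K$. Equal limiting coverage means $D(\eta)=\bar D(b)$. This forces $b/\eta>1$, and by (3) the ratio tends to $\sqrt3$ as $b\to0$.

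## 4 Numerical illustration

Table 1 evaluates Theorem 3 for 95% intervals. For comparison, the last column gives the limiting coverage $1-\alpha-D(b)$ at equal losses when $\eta$ is fixed at $b$.

**Table 1.** Guarantees of the random temperature rule for $\alpha=0.05$.

| $b$ | Regret bound, in units of $\sigma$ | Coverage bound, all $K$ | Limiting coverage with $\eta=b$ |
|---|---|---|---|
| 0.25 | $4\log K+0.125$ | 0.948 | 0.943 |
| 0.50 | $2\log K+0.25$ | 0.940 | 0.921 |
| 1.00 | $\log K+0.5$ | 0.911 | 0.830 |

With $\Sigma=\sigma^2I$ and equal losses, selecting the smallest estimate gives coverage $0.975^K-0.025^K$. This is $0.776$ for $K=10$ and tends to zero as $K$ grows. At this level the asymptotic formula in Corollary 2 is approximately $0.195\,\sigma\varepsilon^{-1/2}\log K$.

## 5 Discussion

We treated the coverage of the usual interval as a constraint on the treatment decision. With independent estimates, the exact coverage found by Klausch et al. (2018) cannot be extended beyond two equally precise estimates by any rule with bounded regret. Approximate coverage can be extended, and rules (1) and (4) do so at the smallest asymptotic cost.

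The cost is substantial, and it must be weighed against that of changing the interval. For example, let $\Sigma=I$ and draw an independent $W\sim N(0,I)$. One may select on $X+tW$ and centre the intervals at the independent vector $X-W/t$ (García Rasines & Young, 2023). With unchanged width and $t$ of order $\varepsilon^{-1/2}$, this loses at most $\varepsilon$ in coverage and has regret $O(\sqrt{\varepsilon^{-1}\log K})$. By Corollary 2, keeping the usual centre costs a further factor of order at least $\sqrt{\log K}$, whichever rule is used. This complements the comparisons made for particular rules by Perry et al. (2024).

Our results concern normal estimates with known covariance and unrestricted means. For credible intervals based on dichotomous outcomes, this model is a large-sample approximation. For $K\ge3$, the lower bounds also assume independence. Two quantities remain undetermined for fixed $K\ge3$: the exact constant in $R(\varepsilon)$ as $\varepsilon\to0$, and the best reliability of a valid rule when the variances differ.

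## Appendix A: Proofs

### A.1 Two treatments

We first express coverage as a second derivative. Write $\Delta=\mu_2-\mu_1$ and $N=(X_2-X_1-\Delta)/s$.

**Lemma 1.** *Let $K=2$ and $\sigma_1\ge\sigma_2$. There is a random variable $V$ with $\mathbb E|V|\le s\max(1,\xi)$ such that, for every rule $\delta_1(X)=f(X_2-X_1)$, the function $g(\Delta)=\mathbb Ef(\Delta+V)$ is smooth and*

$$P_\mu\{\mu_a\in I(a)\}=1-\alpha-\gamma g''(\Delta).\tag{5}$$

*Proof.* Let $r_j=|\operatorname{corr}(N,Z_j)|$. Direct calculation gives

$$s^2(1-r_1^2)=(1-\rho_{12}^2)\sigma_2^2,\qquad s^2(1-r_2^2)=(1-\rho_{12}^2)\sigma_1^2.$$

Hence $r_2\le r_1<1$ and $\gamma=\omega s^2(r_1^2-r_2^2)$. With $W$ standard normal, put

$$G(r)=\int_{-\xi}^{\xi}\mathbb Ef\big(\Delta+srz+s\sqrt{1-r^2}\,W\big)\varphi(z)\,dz.$$

Conditioning on $Z_j$ and using symmetry in $z$ gives $P(a=1,|Z_j|\le\xi)=G(r_j)$. The coverage is therefore $1-\alpha+G(r_1)-G(r_2)$.

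Suppose first that $f$ is smooth with bounded derivatives. Omitting its argument, we have

$$G'(r)=s\int_{-\xi}^{\xi}\mathbb E\Big[\Big(z-\frac{rW}{\sqrt{1-r^2}}\Big)f'\Big]\varphi(z)\,dz.$$

Integrate the first term by parts, using $z\varphi(z)=-\{\varphi(z)-\varphi(\xi)\}'$. In the second, use $\mathbb E(Wf')=s\sqrt{1-r^2}\,\mathbb Ef''$. The terms containing $\varphi(z)$ cancel, leaving

$$G'(r)=-s^2r\varphi(\xi)\int_{-\xi}^{\xi}\mathbb Ef''\,dz.$$

Let $Q$ be uniform on $[r_2^2,r_1^2]$ and $Y$ uniform on $[-\xi,\xi]$, with $Q,Y,W$ independent. Define

$$V=s\big(\sqrt Q\,Y+\sqrt{1-Q}\,W\big).$$

Integrating $G'$ from $r_2$ to $r_1$ gives (5). Also $\mathbb EV^2\le s^2\max(1,\xi^2)$.

The law of $V$ is a convolution with a normal law of variance $s^2(1-r_1^2)>0$. Its density is thus smooth, with integrable derivatives. For measurable $f$, apply (5) to mollifications of $f$ and pass to the limit by dominated convergence. ∎

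The next lemma is the averaging argument of Hunt and Stein (see Lehmann & Romano, 2005, Chapter 8).

**Lemma 2.** *For every rule with $K=2$ there is a rule $\delta_1(X)=f(X_2-X_1)$ whose worst-case coverage and reliability are no smaller, and whose maximum regret is no larger.*

*Proof.* Let $\mathbf 1=(1,1)$ and

$$\delta_{1,n}(x)=\frac1{2n}\int_{-n}^n\delta_1(x+t\mathbf 1)\,dt.$$

A subsequence converges weak-\* in $L^\infty(\mathbb R^2)$ to a function with values in $[0,1]$. Shifting $x$ by $t\mathbf 1$ changes $\delta_{1,n}$ by at most $|t|/n$. The limit is therefore invariant almost everywhere under each such shift. By Fubini's theorem it equals some $f(x_2-x_1)$ almost everywhere.

At a fixed $\mu$, the coverage and selection probabilities of $\delta_{1,n}$ are averages of those of $\delta$ at the points $\mu+t\mathbf 1$. Up to constants, they are integrals of $\delta_{1,n}$ against integrable functions, so they converge along the subsequence. The shifts leave $\Delta$ unchanged, and the claim follows. ∎

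*Proof of Theorem 1.* By Lemma 2 it suffices to consider $\varepsilon$-valid rules $f(X_2-X_1)$. Let $p(\Delta)=\mathbb Ef(\Delta+sN)$ be the probability of selecting treatment 1. Taking $V$ independent of $N$, put

$$h(\Delta)=\mathbb Ep(\Delta+V)=\mathbb Eg(\Delta+sN).$$

Then $h$ is smooth and $0\le h\le1$. By (5), $h''\le\varepsilon/\gamma$.

(i) If $\varepsilon=0$, then $h$ is bounded and concave on $\mathbb R$, hence constant. The definition of reliability and Fatou's lemma give

$$\liminf_{\Delta\to\infty}h(\Delta)\ge\operatorname{rel}(\delta),\qquad \liminf_{\Delta\to-\infty}\{1-h(\Delta)\}\ge\operatorname{rel}(\delta).$$

So $\operatorname{rel}(\delta)\le1/2$.

(ii) We use the identity

$$\max_{0\le y\le v}y(v-y)^2=\max_{y\ge0}y\{1-(v+y)^2\}=c_*.\tag{6}$$

The first maximum is at $y=v/3$. The second function is concave, and its derivative $1-(v+y)(v+3y)$ vanishes at $y=v(\sqrt3-1)/3$. Its value there is $2y^2(v+y)=4v^3/27$.

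For the lower bound, Taylor's theorem gives

$$0\le h(\Delta+t)\le h(\Delta)+th'(\Delta)+t^2/\ell^2\qquad(t\in\mathbb R).$$

Thus $(h')^2\le4h/\ell^2$, and $\sqrt h$ is Lipschitz with constant $1/\ell$. If $\sqrt{h(0)}\ge v$, then $h(-\ell y)\ge(v-y)^2$ for $0\le y\le v$. Otherwise $h(\ell y)\le(v+y)^2$ for $y\ge0$. In either case, (6) yields

$$\sup_\Delta\max\{\Delta(1-h(\Delta)),\,-\Delta h(\Delta)\}\ge c_*\ell.$$

The regret at $\Delta$ is $\max\{\Delta(1-p(\Delta)),-\Delta p(\Delta)\}$. If its supremum is $M$, then

$$\Delta\{1-h(\Delta)\}\le\mathbb E\big[(\Delta+V)\{1-p(\Delta+V)\}\big]+\mathbb E|V|\le M+\mathbb E|V|.\tag{7}$$

In the same way, $-\Delta h(\Delta)\le M+\mathbb E|V|$. Hence $M\ge c_*\ell-s\max(1,\xi)$.

For the upper bound, let $f$ be the function in (1). Then $f(x)-x^2/\ell^2$ is a minimum of two concave functions and is therefore concave. It follows that $g''\le2/\ell^2=\varepsilon/\gamma$, so the rule is $\varepsilon$-valid by (5). By (6), both $x\{1-f(x)\}$ and $-xf(x)$ are at most $c_*\ell$ for all $x$. The calculation in (7), with $(p,f,sN)$ in place of $(h,p,V)$, bounds the regret by $c_*\ell+s$. ∎

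### A.2 The random pair bound

We use a prior whose second derivative is a fixed multiple of its density on each side of the benchmark. The choice is similar in spirit to the trigonometric prior of Bickel (1981).

*Proof of Theorem 2.* In part (i), dividing $X_j$ and $\mu_j$ by $\sigma_j$ reduces the problem to unit variances.

**Step 1: the coverage kernel.** Put

$$k(z)=\big\{1_{\{|z|\le\xi\}}-(1-\alpha)\big\}\varphi(z),\qquad w(z)=-\frac1\omega\int_{-\infty}^z(z-y)k(y)\,dy.$$

The function $k$ is even, with $\int k=0$ and $\int z^2k(z)\,dz=-2\omega$. Hence $w$ is even, has Gaussian tails, and satisfies $k=-\omega w''$. On $(-\infty,0]$, the derivative $w'$ increases from zero until $z=-\xi$ and then decreases to zero at the origin. So $w\ge0$. Moreover $\int w=\frac12\int z^2w''(z)\,dz=1$, so $w$ is a probability density.

**Step 2: the prior.** Choose $t\in(0,\pi/2)$ with $\cos t=1-u$, and let

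$$q(\theta)\propto\begin{cases}\sin t\,\exp(\theta\cot t),&\theta<0,\\ \sin(\theta+t),&0\le\theta\le\pi-t,\\ 0,&\theta>\pi-t.\end{cases}$$

The first two pieces have integrals $\sin^2t/\cos t$ and $1+\cos t$. Therefore $\int_{-\infty}^0q=1-\cos t=u$. Define

$$\beta=\frac1{\sin^2t}=\frac1{1-(1-u)^2},\qquad f(\theta)=q(\theta)\big(1-\beta1_{\{\theta<0\}}\big).$$

The density $q$ is continuous. Its derivative is continuous at $0$ and jumps upwards at $\pi-t$. In the sense of distributions, $q''$ thus equals $-f$ plus a positive point mass.

Write $q_T(x)=q(x/T)/T$ and $f_T(x)=f(x/T)/T$. Since $w\ge0$,

$$q_T*k=-\omega\,(q_T)''*w\le\omega T^{-2}f_T*w.\tag{8}$$

The function $f$ has finite total variation $\operatorname{TV}(f)$, and $\|f_T(\cdot-y)-f_T\|_1\le|y|\operatorname{TV}(f)/T$. Hence

$$\|f_T*w-f_T*\varphi\|_1\le\frac BT,\qquad B=\operatorname{TV}(f)\int|y|\{w(y)+\varphi(y)\}\,dy.\tag{9}$$

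**Step 3: averaging the coverage.** Let $m=q_T*\varphi$. For integrable $h$ define

$$J(h)=\sum_{j=1}^K\int\delta_j(x)h(x_j)\prod_{i\ne j}m(x_i)\,dx.$$

This functional is linear and monotone, and $|J(h)|\le K\|h\|_1$. Under the prior, Fubini's theorem gives

$$J(q_T*k)=P\{\mu_a\in I(a)\}-(1-\alpha),\qquad J(f_T*\varphi)=1-\beta P(\mu_a<0).$$

For an $\varepsilon$-valid rule, (8) and (9) now yield

$$-\varepsilon\le\omega T^{-2}\{1-\beta P(\mu_a<0)+BK/T\},$$

which is (2). As $T\to\infty$, the random pair rule selects the smaller of its two values $\theta_j$ with probability tending to one. This completes part (i).

**Step 4: reliability.** Return to the original variances and let $\delta$ be valid. Under the prior, $\operatorname{gap}(\mu)\to\infty$ almost surely as $T\to\infty$. The best treatment is effective with probability $1-(1-u)^K$. By Fatou's lemma and (2),

$$\operatorname{rel}(\delta)\{1-(1-u)^K\}\le\liminf_{T\to\infty}P(\mu_a<0)\le1-(1-u)^2.$$

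Letting $u\to0$ gives $\operatorname{rel}(\delta)\le2/K$. If all variances equal $\sigma^2$, the random pair rule selects the best treatment with probability at least $(2/K)\Phi\{\operatorname{gap}(\mu)/(\sigma\sqrt2)\}$. It therefore attains the bound. ∎

### A.3 The random temperature rule

*Proof of Theorem 3.* Rescale so that $\sigma=1$. Then $\sigma_j\le1$ and $|\sigma_j-\rho_{jk}\sigma_k|\le1$ for all $j,k$.

**Coverage.** Fix $\eta$ and $j$. Write $X_k=C_k+\rho_{jk}\sigma_kZ_j$, where the vector $C$ is independent of $Z_j$. Given $C$ and $Z_j=z$, treatment $j$ is selected with probability

$$g(z)=\Big[\sum_k\exp\{\eta(C_j-C_k)+\eta(\sigma_j-\rho_{jk}\sigma_k)z\}\Big]^{-1}.$$

The function $\log g$ is concave and its derivative lies in $[-\eta,\eta]$. Put $\lambda=(\log g)'(0)$ and $G(z)=g(z)+g(-z)$.

For $z\ge0$, concavity gives $g'(z)\le\lambda g(z)$ and $g'(-z)\ge\lambda g(-z)$. Also $g(z)/g(-z)\in[e^{-2\eta z},e^{2\eta z}]$. Therefore

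$$G'(z)\le\lambda\{g(z)-g(-z)\}\le\eta\tanh(\eta z)\,G(z).$$

It follows that $G(z)/\cosh(\eta z)$ is nonincreasing on $[0,\infty)$.

Given $\eta$, $C$ and $a=j$, the density of $|Z_j|$ is proportional to $G(z)\varphi(z)$. The density of $|Z+\eta|$ is proportional to $\cosh(\eta z)\varphi(z)$. A nonincreasing likelihood ratio implies stochastic order, so

$$P(|Z_j|\le\xi\mid\eta,C,a=j)\ge1-\alpha-D(\eta).$$

Averaging over $C$, $a$ and $\eta$ shows that the rule is $\bar D(b)$-valid.

**Regret.** Let $X_*=\min_kX_k$ and $F(\eta)=\log\sum_k\exp\{-\eta(X_k-X_*)\}$. Then

$$-F'(\eta)=\sum_jp_j(\eta,X)(X_j-X_*),\qquad F(0)=\log K,\qquad F(b)\ge0.$$

Integrating over $\eta$, as in path sampling (Gelman & Meng, 1998), gives

$$\mathbb E(X_a-X_*\mid X)=\frac{F(0)-F(b)}b\le\frac{\log K}b.$$

With $p=(p_1,\dots,p_K)^\top$, Gaussian integration by parts gives

$$\mathbb E(\mu_a-X_a\mid\eta)=\eta\,\mathbb E\Big(\sum_jp_j\sigma_j^2-p^\top\Sigma p\ \Big|\ \eta\Big)\le\eta.$$

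Since $\mathbb E\eta=b/2$ and $\mathbb EX_*\le\min_j\mu_j$, adding the two bounds proves the claim. ∎

### A.4 The matching lower bound

We construct a prior under which a better-looking treatment has lower posterior coverage, at an almost constant rate of exchange.

*Proof of Theorem 4.* The upper bound is Theorem 3. For the lower bound, take $\sigma=1$ and reverse all signs, so that the regret becomes $\mathbb E(\max_j\mu_j-\mu_a)$. Let $L=\log K$. We may assume $L>1$, since otherwise the bound is trivial for $A\ge1$.

**Step 1: the prior.** Define

$$\tau=D(b)-\bar D(b)>0,\qquad \kappa=\frac{b^2}{\sqrt L},\qquad \Lambda=\frac{L-\sqrt L}{b\tau}.$$

For $0\le\eta\le b$ put $y(\eta)=\Lambda D(\eta)+\eta/\kappa$, and let $H=y(b)$. Let $\Psi$ be the even function with $\Psi(0)=0$ and

$$\Psi'(x)=y^{-1}(\min\{x,H\})\qquad(x\ge0).$$

Then $\Psi$ is convex, $|\Psi'|\le b$, and $\Psi'$ is Lipschitz with constant $\kappa$. Integration by parts gives $\int_0^b\eta D'(\eta)\,d\eta=b\tau$. Together with $D(b)\ge\tau$, this yields

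$$\Psi(H)=\int_0^b\eta\,y'(\eta)\,d\eta=L-\tfrac12\sqrt L,\qquad bH\le\frac{LD(b)}\tau.\tag{10}$$

Let the $\mu_j$ be independent with density proportional to $e^{-\Psi}$. Expectations below include this prior.

**Step 2: posterior coverage.** Fix $x$, and put $\eta=\Psi'(x)$ and $c(x)=P(|Z_j|\le\xi\mid X_j=x)$. We can write

$$\Psi(x-z)=\Psi(x)-\eta z+Q(z),\qquad 0\le Q(z)\le\kappa z^2/2.$$

The posterior density of $Z_j$ is $\varphi(z-\eta)e^{-Q(z)}/M$. Since $e^{-Q}\ge1-Q$, the normalising constant satisfies

$$1-\zeta\le M\le1,\qquad \zeta=\kappa(1+b^2)/2.$$

Also $Mc(x)\le1-\alpha-D(|\eta|)$. As $c(x)\le Mc(x)+1-M$, we obtain

$$D(|\eta|)\le1-\alpha-c(x)+\zeta.\tag{11}$$

**Step 3: the selected mean falls short of $H$.** The marginal density $m$ of $X_j$ is even and log-concave, being a convolution of two such densities. So $\mathbb E(\mu_j\mid X_j=x)=x+m'(x)/m(x)\le x$ for $x\ge0$. The posterior mean is nondecreasing and vanishes at zero, so it is at most $|x|$ for every $x$. By Jensen's inequality,

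$$\mathbb E\{(H-\mu_j)_+\mid X_j=x\}\ge(H-|x|)_+=y(b)-y(|\eta|)\ge\Lambda\{D(b)-D(|\eta|)\}.\tag{12}$$

Given $X$, the decision $a$ is independent of $\mu$, and the posterior of $\mu_j$ depends only on $X_j$. A $\bar D(b)$-valid rule therefore has $\mathbb Ec(X_a)\ge1-\alpha-\bar D(b)$. Substitute (11) in (12), weight by $\delta_j(X)$, sum over $j$ and take expectations. This gives

$$\mathbb E(H-\mu_a)_+\ge\Lambda(\tau-\zeta).\tag{13}$$

**Step 4: the best mean reaches $H$.** Beyond $\pm H$ the prior has exponential tails of rate $b$, and $\int e^{-\Psi}\le2(H+1/b)$. Hence

$$p_0:=P(\mu_1\ge H)\ge\frac{e^{-\Psi(H)}}{2(1+bH)},\qquad \mathbb E(H-\mu_1)_+\le H+\mathbb E|\mu_1|\le\frac{2(1+bH)}b.$$

Using independence, the inequality $Kp_0(1-p_0)^{K-1}\le1$ and (10), we find

$$\mathbb E\Big(H-\max_j\mu_j\Big)_+\le(1-p_0)^{K-1}\,\mathbb E(H-\mu_1)_+\le\frac{4(1+bH)^2}b\,e^{-\sqrt L/2}.\tag{14}$$

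**Step 5: conclusion.** We have

$$\max_j\mu_j-\mu_a\ge(H-\mu_a)_+-\Big(H-\max_j\mu_j\Big)_+.$$

The maximum regret is at least its prior average. By (10), (13) and (14),

$$bR\{\bar D(b)\}\ge L-\Big\{1+\frac{b^2(1+b^2)}{2\tau}\Big\}\sqrt L-4\Big\{1+\frac{LD(b)}\tau\Big\}^2e^{-\sqrt L/2}.$$

The ratios $b^2/\tau$ and $D(b)/\tau$ are continuous on $(0,b_0]$. By (3) they tend to $3/(2\omega)$ and $3/2$ as $b\to0$, so both are bounded. The last term is then bounded uniformly in $b\le b_0$ and $L>1$, and the theorem follows. ∎

*Proof of Corollary 2.* Take $\sigma=1$, and write $\varepsilon=\bar D(b)$ and $\varepsilon_0=\bar D(b_0)$. By (3), the ratio $\varepsilon/b^2$ is bounded above and away from zero on $(0,b_0]$, and it tends to $\omega/3$ as $b\to0$. Theorem 4 thus gives the upper bound and the asymptotic formula. It also gives the lower bound when $\log K\ge4A^2$.

Fix one of the finitely many remaining $K\ge3$, and use the prior of Theorem 2 with $u=1/2$. Since $P(\min_{j\le3}\theta_j<0)=7/8$, there is $t_0>0$ with $P(\min_j\theta_j\le-t_0)\ge0.85$. Put $T=\sqrt{\omega/(30\varepsilon)}$. If $\varepsilon$ is small enough that $BK/T\le1/30$, then (2) gives $P(\mu_a<0)\le0.8$. With probability at least $0.05$ we then have both $\mu_a\ge0$ and $\min_j\mu_j\le-t_0T$. Hence $R(\varepsilon)\ge t_0T/20$.

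For $\varepsilon$ bounded away from zero, it suffices that the unconstrained minimax regret is positive. Under independent standard normal priors, it is at least the Bayes regret $(1-2^{-1/2})\,\mathbb E\max_jZ_j>0$. ∎
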